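# String-stable visibility maintenance for chains of Dubins-like vehicles: an obstruction for smooth time-invariant laws and a sampled-data solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of forward-moving planar vehicles should keep every predecessor in view, respect its input bounds, and not amplify small changes in the leader's motion. We prove that identical smooth time-invariant controllers cannot do all three uniformly in the length of the chain, however gently the leader steers. The controllers may have internal states, stored measurements and messages from the vehicle ahead. We assume that they have no direct feedthrough from that vehicle, stabilize straight motions exponentially, attenuate constant message errors and forget the remote past. If such a chain respects its constraints, then either it can be driven to a straight motion whose linearization is string unstable, or it depends sensitively on some constant-speed slalom of the leader. In the second case the incremental gains from the leader to vehicle $n$ satisfy $\sum_n 1/\Gamma_n<\infty$. A common clock removes the obstruction: for undisturbed followers, an explicit sampled-data law based on relative poses meets all three requirements for every length.

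**Keywords:** Visibility maintenance; Leader-follower chains; String stability; Input constraints; Sampled-data control

## 1 Introduction

### 1.1 Problem description and motivation

This paper concerns long chains of nonholonomic robots that move forward with bounded speed and turning rate. Each robot has to keep the one ahead inside a bounded sensing region.

Morbidi, Bullo and Prattichizzo [1] gave a linear feedback for one leader-follower pair and propagated its feasibility conditions along a chain. Under those conditions every robot needs more control authority than its predecessor, and they concluded that the chain must be finite. Their conditions are only sufficient, so the limit might be an artifact of the design. One could hope to remove it with nonlinear feedback, a stored trail or communication.

We show that an obstruction survives all of these refinements, once the chain is also asked to be stable about the motions it performs. A follower that attenuates a slalom travels on a straighter path than its predecessor. It has to make the same average progress, so it must slow down. A slalom can have arbitrarily small curvature and almost no progress, while a Dubins-like vehicle cannot stop.

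### 1.2 Literature review

*String stability* was formalized by Swaroop and Hedrick [2]. On a line it fails for linear predecessor following with constant spacing [3], and it is recovered by a time headway [4]. Input constraints are treated in [5]. Farnam and Sarlette [6] proved an impossibility theorem for nonlinear, communicating controllers. It concerns motion on a line, excludes the use of absolute velocity, and needs disturbances distributed along the chain.

For *planar motion*, platoons with a limited field of view are studied in [7], and the compensation of corner cutting in [8]. The closest negative results are recent. Li, Darbha and Zhou [9] show that a feedback-feedforward steering law with onboard sensing cannot attenuate path-tracking errors. Kumar, Li and Darbha [10] show that trail following can be made non-amplifying, but that errors from the desired path still accumulate. Both papers use linear models at constant speed and prescribed controller structures. Our result concerns the exact kinematics and a general class of nonlinear laws. It allows a time headway, perturbs only the leader, and asks for no path tracking.

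Several ingredients are borrowed. Fading memory and the resulting periodic steady states go back to [11]. Our positive result combines follow-the-leader motion [12], delay-based spacing [13], multirate steering [14] and biarcs [15]. The contrast between time-invariant and time-periodic feedback recalls the theorems of Brockett [16] and Coron [17]. Here, however, each single follower is smoothly stabilizable, and the obstruction belongs to the chain.

### 1.3 Original contributions

- **An impossibility theorem** (Theorem 14). Identical smooth time-invariant followers without direct feedthrough, satisfying the stability hypotheses of Assumption 8, cannot be both safe and string stable. This holds even if the leader has constant speed and an arbitrarily small turning rate. String stability here includes perturbations of curved motions.
- **A local version** (Corollary 15). For such followers without messages, exponential stability of one straight motion already implies that the incremental gains are unbounded on every neighborhood of that motion.
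- **A solution with a common clock** (Theorem 17). For undisturbed followers, a closed-form sampled-data law keeps each predecessor in a sector. Its input bounds and incremental gain do not depend on the length of the chain.

### 1.4 Organization

Sect. 2 collects facts on cascades. Sect. 3 formulates the problem and proves the main theorem. Sect. 4 gives extensions and the sampled-data law, Sect. 5 gives examples, and Sect. 6 lists open questions.

## 2 Cascades of identical smooth systems

We write $\|\cdot\|$ for the supremum norm, $\langle\cdot\rangle$ for the mean of a periodic function, and $\rho$ for the spectral radius. The spaces of continuous and continuously differentiable $P$-periodic functions are $C_P$ and $C^1_P$.

Fix $\tau\ge0$, and let $x[t]\in C([-\tau,0])$ be the history $t'\mapsto x(t+t')$ of a signal $x$. Constant histories are identified with vectors. Consider the cascade

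$$\dot x_n(t)=f(x_n[t],y_{n-1}[t]),\qquad y_n(t)=h(x_n[t]),\qquad n\ge1,\tag{1}$$

where $x_n(t)$ and $y_n(t)$ are finite-dimensional and $f,h$ are locally Lipschitz. For $\tau=0$ these are ordinary differential equations. There is no direct feedthrough, meaning that $h$ does not depend on $y_{n-1}$.

An *equilibrium* is a pair of vectors $(\hat x,\hat y)$ with $f(\hat x,\hat y)=0$ and $h(\hat x)=\hat y$. Suppose that $f,h$ are $C^1$ near it. Applying $D_1f$, $D_2f$ and $Dh$ to histories of the form $t'\mapsto e^{\lambda t'}b$ defines matrices $A(\lambda)$, $B(\lambda)$ and $C(\lambda)$. They are entire in $\lambda$ and bounded on $\operatorname{Re}\lambda\ge0$. Set

$$\Delta(\lambda)=\lambda I-A(\lambda),\qquad G(\lambda)=C(\lambda)\Delta(\lambda)^{-1}B(\lambda).$$

**Definition 1 (Stable and amplifying equilibria).** An equilibrium is *stable* if $f,h$ are $C^1$ near it and $\det\Delta(\lambda)\ne0$ for $\operatorname{Re}\lambda\ge0$. A stable equilibrium is *amplifying* if $\rho(G(i\xi))>1$ for some $\xi\in\mathbb R$.

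The first condition is exponential stability of one linearized subsystem [18]. The second is classical string instability: some sinusoid grows geometrically along the linearized cascade.

**Definition 2 (Damped frequency).** A frequency $\xi>0$ is *damped* at a stable equilibrium if $\rho(G(ij\xi))<1$ for every integer $j\ne0$.

We have $G(i\xi)=O(1/|\xi|)$ as $|\xi|\to\infty$, locally uniformly in the equilibrium. Only finitely many harmonics therefore matter, and being damped is an open condition on the frequency and the equilibrium jointly. Stability is also an open condition, because $\Delta(\lambda)$ is invertible when $\operatorname{Re}\lambda\ge0$ and $|\lambda|$ is large.

**Lemma 3 (Neutral frequencies).** At a stable equilibrium, the set $\mathcal N=\{\xi\in\mathbb R:\rho(G(i\xi))=1\}$ is finite.

*Proof:* The function $\xi\mapsto\det\big(I-G(i\xi)\otimes G(-i\xi)\big)$ is analytic on $\mathbb R$ and tends to $1$ at infinity, so it has finitely many zeros. Since $G(-i\xi)=\overline{G(i\xi)}$, it vanishes whenever $G(i\xi)$ has an eigenvalue of modulus one. ■

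**Lemma 4 (Periodic response).** Fix a stable equilibrium and a period $P=2\pi/\xi$. The $P$-periodic pairs $(x,y)$ that are uniformly close to $(\hat x,\hat y)$ and solve $\dot x(t)=f(x[t],y[t])$ form the graph of a $C^1$ map $x=\Xi(y)$. The output map

$$\Phi(y)(t)=h(\Xi(y)[t])$$

is $C^1$ near $\hat y$ in $C_P$. Its derivative $D\Phi(\hat y)$ is compact and multiplies the $j$-th Fourier coefficient by $G(ij\xi)$.

*Proof:* The map $(x,y)\mapsto\dot x-f(x[\cdot],y[\cdot])$ is $C^1$ from a neighborhood of the equilibrium in $C^1_P\times C_P$ to $C_P$. Its derivative in $x$ differs from the isomorphism $d/dt+I$ by a compact operator, so it is Fredholm of index zero. It multiplies the $j$-th Fourier coefficient by $\Delta(ij\xi)$, so it is injective and hence invertible.

The implicit function theorem gives $\Xi$. For solutions, closeness in $C_P$ implies closeness in $C_P^1$, by the equation. The Fourier formula follows by linearizing. Finally, $D\Phi(\hat y)$ factors through the compact inclusion $C^1_P\subset C_P$. ■

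## 3 The scalable visibility maintenance problem

### 3.1 Modeling

Robot $n\ge0$ has position $p_n\in\mathbb C$, heading $\theta_n\in\mathbb R$ and input $u_n=(v_n,\omega_n)$, with

$$\dot p_n=v_ne^{i\theta_n},\qquad\dot\theta_n=\omega_n .$$

Robot $0$ is the leader. The relative pose $s_n=(\zeta_n,\beta_n)$ is defined by $\zeta_n=e^{-i\theta_n}(p_{n-1}-p_n)$ and $\beta_n=\theta_{n-1}-\theta_n\in\mathbb R$. It satisfies

$$\dot\zeta_n=-i\omega_n\zeta_n+v_{n-1}e^{i\beta_n}-v_n,\qquad\dot\beta_n=\omega_{n-1}-\omega_n.\tag{2}$$

This is the model of [1], where the speed is written $1+v$.

A *chain* is a cascade (1) with

$$x_n=(s_n,z_n),\qquad y_n=(v_n,\omega_n,c_n),$$

whose equations for $s_n$ are (2). The vector $z_n$ contains any controller and actuator states, and $c_n$ is a message to the next robot. Either may be absent.

Thus a follower may use its own velocity and its recent measurements of the relative pose. It may also use its predecessor's velocity and message, provided that they pass through at least one integration. The feedback $u=Ks$ of [1], with common gains, is of this form.

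**Definition 5 (Regular cruise).** A *cruise* of speed $v>0$ is an equilibrium with $\hat y=(v,0,c)$. It is *regular* if it is stable and the message-to-message block $G_{cc}$ of $G$ satisfies $\rho(G_{cc}(0))<1$.

The last condition says that a constant error in a message dies out along the chain. It is void if there are no messages.

For a periodic signal $y=(v,\omega,c)$ with $\langle\omega\rangle=0$, define the *progress*

$$m(y)=|\langle ve^{i\theta}\rangle|,\qquad\dot\theta=\omega.$$

It does not depend on the choice of the primitive $\theta$.

**Lemma 6 (Conservation of progress).** If $x_n$ and $y_{n-1}$ are $P$-periodic and $\langle\omega_{n-1}\rangle=0$, then $\langle\omega_n\rangle=0$ and $m(y_n)=m(y_{n-1})$.

*Proof:* Since $\beta_n$ is periodic, $\langle\omega_n\rangle=0$, and both headings are periodic. The periodic function $e^{i\theta_n}\zeta_n$ has derivative $v_{n-1}e^{i\theta_{n-1}}-v_ne^{i\theta_n}$, whose mean is therefore zero. ■

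Near a regular cruise, a constant input $(v,0,c)$ determines a unique nearby constant state, since $\Delta(0)$ is invertible. By Lemma 6 the output has the form $(v,0,H(v,c))$, and $D_cH=G_{cc}(0)$. The implicit function theorem applies to $c=H(v,c)$. Hence the nearby cruises form a single $C^1$ curve $(\hat x(v),\hat y(v))$, parametrized by speed, and all of them are regular.

### 3.2 Problem statement

For $t\le0$ all followers are in a *nominal* cruise of speed $1$, with message $c^*$. The leader produces $y_0=(1,\omega,c^*)$, where $\omega$ belongs to

$$\mathcal W_\varepsilon=\{\omega\in C(\mathbb R):\ \|\omega\|\le\varepsilon,\ \ \omega(t)=0\text{ for }t\le0\}.$$

A *slalom* is an element of $\mathcal W_\varepsilon$ that agrees for $t\ge0$ with a periodic trigonometric polynomial of zero mean. We identify it with that polynomial.

Fix a compact set $\mathcal X$ of admissible states and a minimum speed $v_{\min}>0$.

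**Definition 7 (Safety).** The chain is *safe* on $\mathcal W_\varepsilon$ if, for every $\omega\in\mathcal W_\varepsilon$, its solution exists for all times and satisfies $x_n(t)\in\mathcal X$ and $v_n(t)\ge v_{\min}$ for all $n\ge1$ and all $t$.

Safety, for a suitable $\mathcal X$, holds whenever the robots keep their relative poses in a common compact visibility set, respect a common positive lower speed bound, and have uniformly bounded internal states. The shape of the visibility set plays no role.

**Assumption 8 (Individual stability).**

**(A1)** Every cruise with $\hat x\in\mathcal X$ and speed at least $v_{\min}$ is regular.

**(A2)** For each $n$ there is a nonincreasing function $\eta_n$, tending to zero at infinity, with the following property. If $\omega,\tilde\omega\in\mathcal W_\varepsilon$ agree on $[t_0,\infty)$, then $|x_n(t)-\tilde x_n(t)|\le\eta_n(t-t_0)$ for $t\ge t_0$.

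Condition (A2) says that each robot eventually forgets the leader's past. No rate is required, and no uniformity in $n$. Differentiability is required only near cruises, so saturations that are inactive there are allowed.

**Lemma 9 (Steady states).** Suppose that the chain is safe and satisfies (A2). The response to a slalom of period $P$ converges, as $t\to\infty$, to a $P$-periodic solution $(\bar x_n,\bar y_n)_{n\ge1}$ of (1). For fixed $n$ and $P$, this steady state depends continuously on the slalom.

*Proof:* Starting the slalom at time $jP$ produces the response $x_n(t-jP)$. The delayed and original inputs agree after time $jP$. Hence (A2) gives

$$|x_n(t+jP)-x_n(t)|\le\eta_n(t),\qquad t\ge0,\ j\ge1.$$

So $x_n(\cdot+jP)$ converges locally uniformly to a $P$-periodic function $\bar x_n$. Passing to the limit in the integral form of (1) shows that these limits solve (1).

Moreover, $|\bar x_n(t)-x_n(t)|\le\eta_n(t)$ for every slalom. Continuity follows from this uniform bound and from continuous dependence on finite time intervals. ■

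**Definition 10 (String stability).** The chain is *string stable* on $\mathcal W_\varepsilon$ if both of the following hold.

**(S1)** There is no slalom whose steady states converge, as $n\to\infty$, to an amplifying cruise.

**(S2)** For every $\omega\in\mathcal W_\varepsilon$, we have $\sup_n\|\tilde y_n-y_n\|\to0$ as $\tilde\omega\to\omega$ in $\mathcal W_\varepsilon$.

Condition (S1) is implied by the usual frequency-domain test at all admissible cruises. Condition (S2) is Lyapunov-type stability of the motion being performed, uniform in $n$. It is weaker than boundedness of the *incremental gains*

$$\Gamma_n=\sup_{\omega\ne\tilde\omega\in\mathcal W_\varepsilon}\frac{\|y_n-\tilde y_n\|}{\|\omega-\tilde\omega\|}.$$

**Problem 11 (Scalable visibility maintenance).** Find a chain and an $\varepsilon>0$ such that the chain is safe, satisfies Assumption 8, and is string stable on $\mathcal W_\varepsilon$.

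### 3.3 Solution method

We show that Problem 11 has no solution. Small periodic motions are straightened along the chain (Lemma 12). Straight motion can also be deformed, through gentle slaloms, into a slalom whose straightened limit is not acceptable (Lemma 13). Sensitivity appears at the point of this deformation where straightening stops.

**Lemma 12 (Straightening).** Let $(\hat x(v),\hat y(v))$ be a continuous curve of regular cruises over a compact interval $I$ of speeds. Let $\xi=2\pi/P$ be damped at all of them. Then there are $\delta>0$, $K\ge1$ and $\kappa\in(0,1)$ with the following property.

Let $v\in I$, and let $y_0,x_1,y_1,\dots,x_j,y_j$ be $P$-periodic signals satisfying (1), with $\langle\omega_0\rangle=0$ and $m(y_0)=v$. Suppose that $\|x_k-\hat x(v)\|<\delta$ and $\|y_{k-1}-\hat y(v)\|<\delta$ for $1\le k\le j$. Then

$$\|x_j-\hat x(v)\|\le K\|y_{j-1}-\hat y(v)\|,\tag{3}$$

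$$\|y_j-\hat y(v)\|\le K\kappa^j\|y_0-\hat y(v)\|.\tag{4}$$

*Proof:* By compactness it suffices to treat $v$ near a fixed $w\in I$. Apply Lemma 4 at speed $w$. For small $\delta$ we have $x_k=\Xi(y_{k-1})$ and $\hat x(v)=\Xi(\hat y(v))$, which gives (3).

Let $Z\subset C_P$ be the subspace of signals whose turning component has zero mean. Let $\Pi$ subtract the mean from the speed component, and put $Z_0=\Pi Z$. The function $m$ is $C^1$ near $\hat y(w)$ in $Z$. Its derivative there takes the mean of the speed component. Hence

$$y\longmapsto(v,\nu)=\Big(m(y),\ \Pi\big(y-\hat y(m(y))\big)\Big)\in\mathbb R\times Z_0$$

is a local $C^1$ chart, and $\|\nu\|$ is comparable to $\|y-\hat y(m(y))\|$.

By Lemma 6, in this chart $\Phi$ has the form

$$(v,\nu)\longmapsto(v,\Psi(v,\nu)),\qquad\Psi(v,0)=0.$$

The operator $L=D_\nu\Psi(w,0)$ is the restriction of $D\Phi(\hat y(w))$ to $Z_0$. It is compact, so its nonzero spectrum consists of eigenvalues.

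If an eigenfunction has a nonzero Fourier coefficient of index $k\ne0$, its eigenvalue is an eigenvalue of $G(ik\xi)$. Otherwise the eigenfunction is a constant $(0,0,c)$, and its eigenvalue is an eigenvalue of $G_{cc}(0)$. In both cases the modulus is less than one. Thus $\rho(L)<1$.

Choose $\kappa\in(\rho(L),1)$ and an equivalent norm $\|\cdot\|'$ in which $\|L\|'<\kappa$. Continuity of $D_\nu\Psi$ gives $\|\Psi(v,\nu)\|'\le\kappa\|\nu\|'$ near $(w,0)$. Iterating gives (4). ■

Let $\mathcal E$ be the set of non-amplifying cruises with $\hat x\in\mathcal X$ and speed at least $v_{\min}$. Under (A1) it is compact, because being amplifying is an open condition.

**Lemma 13 (A path of gentle slaloms).** Assume (A1), let the nominal cruise belong to $\mathcal E$, and let $\varepsilon>0$. There are a speed $w\in(0,1)$ and a Lipschitz path of slaloms $\omega^\mu\in\mathcal W_\varepsilon$, $\mu\in[0,1]$, with the following properties. Here $m_\mu=m(1,\omega^\mu,c^*)$.

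1. The nominal cruise extends to a continuous curve of regular cruises over $[w,1]$. The cruise of speed $w$ on this curve is not in $\mathcal E$.
2. The slaloms have a common period and lie in a finite-dimensional space. Moreover $\omega^0=0$, $m_\mu\in[w,1]$ and $m_1=w$.
3. The interval $[0,1]$ is a union of finitely many closed intervals. On each of them the slaloms share a period $P$ such that $2\pi/P$ is damped at every corresponding speed $m_\mu$.

*Proof:* Continue the curve of cruises from speed $1$ towards lower speeds. Let $v_*\ge v_{\min}$ be the infimum of the speeds down to which it exists and stays in $\mathcal E$. By compactness the curve has an accumulation point in $\mathcal E$ at speed $v_*$. This cruise is regular, so by local uniqueness the curve extends through it and slightly beyond. By the definition of $v_*$, there are speeds below $v_*$, arbitrarily close to it, at which the curve is outside $\mathcal E$.

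*Choice of frequencies.* At each $v\in[v_*,1]$ we have $\rho(G(i\xi))\le1$ for all $\xi$, with equality only on the finite set $\mathcal N(v)$ of Lemma 3. So all but countably many frequencies are damped at $v$.

By openness and compactness, there are speeds

$$1=w_0>w_1>\dots>w_{\ell-1}=v_*>w_\ell=w>0$$

and nonempty open intervals $F_1,\dots,F_\ell\subset(0,\varepsilon/6)$ such that every frequency in $F_k$ is damped throughout $[w_k,w_{k-1}]$. We choose $w$ so that its cruise is outside $\mathcal E$.

Pick $\xi_0>0$ such that no nonzero rational multiple of $\xi_0$ lies in the finite set $\mathcal N(w_1)\cup\dots\cup\mathcal N(w_{\ell-1})$. Then every positive rational multiple of $\xi_0$ is damped at $w_1,\dots,w_{\ell-1}$.

Choose such multiples $\xi_k\in F_k$ successively. Write $\xi_{k+1}/\xi_k=p/q$ in lowest terms. Since $F_{k+1}$ contains infinitely many candidates, we can make $p+q$ large enough for Lemma 19 of Appendix A to apply at the value $w_k$.

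*Lowering the progress.* At unit speed, the heading $-a\cos\xi_kt$ has progress $J_0(a)$ for $0\le a\le j_0$. Here $J_0$ is the Bessel function, which decreases from $1$ to $0$ on $[0,j_0]$, and $j_0<3$. Let $a_k\in[0,j_0)$ solve $J_0(a_k)=w_k$. Increasing $a$ from $a_{k-1}$ to $a_k$ lowers the progress from $w_{k-1}$ to $w_k$. The frequency $\xi_k$ is damped throughout.

*Changing the frequency.* For $k<\ell$, consider the headings

$$-a\cos\xi_kt-b\cos\xi_{k+1}t.$$

Lemma 19 gives a $C^1$ arc from $(a_k,0)$ to $(0,a_k)$ in $[0,3)^2$ along which the progress equals $w_k$. The common base frequency $\xi_k/q$ is a rational multiple of $\xi_0$, so it is damped at $w_k$.

Concatenate these arcs, and let $\omega^\mu$ be the time derivative of the heading. Each $\omega^\mu$ is a sum of at most two sines with amplitudes below $\varepsilon/2$. It vanishes at $t=0$ and so defines a slalom in $\mathcal W_\varepsilon$. The finitely many frequencies are commensurate, which gives a common period. ■

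**Theorem 14 (Main result).** Let $\varepsilon>0$. A chain of the form (1)–(2) that is safe on $\mathcal W_\varepsilon$ and satisfies Assumption 8 is not string stable on $\mathcal W_\varepsilon$. More precisely, at least one of the following holds.

**(a)** For some slalom, the steady states converge as $n\to\infty$ to an amplifying cruise.

**(b)** There are $\delta_*>0$ and slaloms $\omega^{(j)}\to\omega^*$, with a common period and in one finite-dimensional space, such that

$$\sup_n\|\bar y_n^{(j)}-\bar y_n^*\|\ge\delta_*\qquad\text{for all }j.$$

In addition,

$$\sum_{n\ge1}\frac1{\Gamma_n}<\infty.\tag{5}$$

*Proof:* If the nominal cruise is amplifying, (a) holds with $\omega=0$. Otherwise it belongs to $\mathcal E$, and we take the path of Lemma 13. Choose $\delta,K,\kappa$ so that Lemma 12 holds on all of its finitely many pieces.

Put $\alpha=\delta/(2K^2)$ and

$$d_n(\mu)=\|\bar y_n^\mu-\hat y(m_\mu)\|,\qquad e_n(\mu)=\|\bar x_n^\mu-\hat x(m_\mu)\|.$$

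By Lemma 9 these functions are continuous, and they vanish at $\mu=0$. Each steady state has every period of its slalom. By Lemma 6 it has zero mean turning rate and progress $m_\mu$.

*Step 1: capture.* We claim that if $d_n\le\alpha$ on $[0,\mu']$, then for all $j\ge1$

$$e_{n+j}\le K^2\kappa^{j-1}\alpha,\qquad d_{n+j}\le K\kappa^j\alpha\qquad\text{on }[0,\mu'].\tag{6}$$

Suppose that (6) holds for all smaller $j$. Then $d_{n+j-1}\le K\kappa^{j-1}\alpha<\delta$ on $[0,\mu']$. By (3), wherever $e_{n+j}<\delta$ we have $e_{n+j}\le K^2\alpha=\delta/2$.

The continuous function $e_{n+j}$ therefore takes no value in $(\delta/2,\delta)$ on $[0,\mu']$. It vanishes at $0$, so it is at most $\delta/2$ on the whole interval. Now (3) and (4) give (6).

*Step 2: the dichotomy.* Let

$$\mu_n=\max\{\mu'\in[0,1]:\ d_n\le\alpha\text{ on }[0,\mu']\}.$$

Suppose first that $\mu_n=1$ for some $n$. By (6), the steady states of $\omega^1$ converge to the cruise of speed $w$. Safety gives $\hat x(w)\in\mathcal X$ and $w\ge v_{\min}$. This cruise is not in $\mathcal E$, so it is amplifying, and (a) holds.

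Suppose from now on that $\mu_n<1$ for all $n$. Then $d_n(\mu_n)=\alpha$. Fix $J$ with $K\kappa^J\le1/2$. For $k\ge n+J$, (6) gives $d_k\le\alpha/2$ on $[0,\mu_n]$, and hence $\mu_k>\mu_n$. It follows that $\mu_n\to\mu^*=\sup_k\mu_k$.

*Step 3: sensitivity.* We have $d_{n+J}(\mu_{n+J})=\alpha$ and $d_{n+J}(\mu_n)\le\alpha/2$. The cruises $\hat y(m_{\mu_{n+J}})$ and $\hat y(m_{\mu_n})$ have the same limit. Thus, for all large $n$,

$$\big\|\bar y_{n+J}^{\mu_{n+J}}-\bar y_{n+J}^{\mu_n}\big\|\ge\alpha/4.\tag{7}$$

At least one of the two signals in (7) is at distance $\alpha/8$ or more from $\bar y_{n+J}^{\mu^*}$. Both slaloms tend to $\omega^*=\omega^{\mu^*}$. This proves the first assertion of (b), with $\delta_*=\alpha/8$. The distance between two steady states is at most the distance between the full responses, so (S2) fails.

*Step 4: growth.* Let $\Lambda$ be the Lipschitz constant of $\mu\mapsto\omega^\mu$. By (7), for all large $n$,

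$$\frac1{\Gamma_{n+J}}\le\frac{4\Lambda}{\alpha}(\mu_{n+J}-\mu_n).$$

The right-hand sides telescope, and their sum is at most $4\Lambda J/\alpha$. Finally, no $\Gamma_n$ is zero, since otherwise all later gains would be zero too. This proves (5). ■

Three consequences are worth recording. First, a law that satisfies Assumption 8 and passes the frequency-domain test at all admissible cruises can be safe only if (5) holds, and then $\Gamma_n$ is not $O(n\log n)$. Second, the slaloms in (b) lie in a finite-dimensional space. Measuring the leader's perturbation by its heading, or by any number of derivatives, therefore does not help. Third, no finite margin between the input bounds of the leader and those of the followers helps, as long as $v_{\min}>0$.

## 4 Extensions and applications

### 4.1 A local obstruction

For bounded incremental gain, safety and Assumption 8 need not be assumed. Let the leader's input be any continuous $u_0$ with $\|u_0-(1,0)\|\le\varepsilon$ that is nominal for $t\le0$. Let $\Gamma_n^+(\varepsilon)$ be the incremental gain from $u_0$ to $y_n$ on this class. It is taken to be infinite if some solution fails to exist.

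**Corollary 15 (Unbounded local gain).** Suppose that the nominal cruise of a chain (1)–(2) is regular. If there are no messages, then

$$\sup_n\Gamma_n^+(\varepsilon)=\infty\qquad\text{for every }\varepsilon>0.$$

With messages, the same holds provided that the cruises near the nominal one are not amplifying.

*Proof:* We use a standard consequence of exponential stability, the variation-of-constants formula [18] and Gronwall's inequality. There are $M,\gamma>0$ and a neighborhood of the nominal cruise $(\hat x,\hat y)$ with two properties. An input $y$ close enough to $\hat y$ produces, from $\hat x$, a solution with $\|x-\hat x\|\le M\|y-\hat y\|$. Any two input-state pairs that remain in the neighborhood satisfy

$$|x(t)-\tilde x(t)|\le Me^{-\gamma(t-t_1)}+M\sup_{t'\ge t_1-\tau}|y(t')-\tilde y(t')|,\qquad t\ge t_1.\tag{8}$$

Suppose that $\Gamma_n^+(\varepsilon)\le\Gamma$ for all $n$, with $\Gamma\ge1$. We may decrease $\varepsilon$. Comparison with the nominal motion gives $\|y_n-\hat y\|\le\Gamma\varepsilon$, and then $\|x_n-\hat x\|\le M\Gamma\varepsilon$.

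For small $\varepsilon$ the chain is therefore safe, with $\mathcal X$ a small ball and $v_{\min}=1/2$. Condition (A1) holds because regularity is open. Condition (A2) follows by induction on $n$ from (8), with $t_1=(t_0+t)/2$.

Apply Theorem 14 on $\mathcal W_{\varepsilon/(2\Gamma)}$. Case (b) is excluded by the gain bound. So there is an amplifying cruise, close to the nominal one, whose speed satisfies $|v-1|\le\varepsilon/2$. This proves the statement with messages.

Without messages, take $\xi\ne0$ and $b\ne0$ such that $G(i\xi)b=\lambda b$ and $|\lambda|>1$ at this cruise. After a short transition, let the leader apply $(v,0)+a\operatorname{Re}(be^{i\xi t})$. For fixed $n$ and small $a$, (8) shows that $y_n$ converges to the image of this signal under $\Phi^n$, where $\Phi$ is the map of Lemma 4. Comparing with $a=0$ and letting $a\to0$ gives $\Gamma\ge|\lambda|^n$. This is false for large $n$. ■

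### 4.2 Several predecessors and periodic heterogeneity

Suppose that the controllers repeat with period $k$ along the chain, or that the dynamics of each robot depend on the states of its $k$ predecessors. Regard each block of $k$ robots as one follower.

The velocity of a block is that of its last robot. Its relative pose is the composition of the $k$ relative poses, and the remaining coordinates go into $z_n$. If needed, its message is the state of the block. The blocks form a chain (1)–(2) with a possibly longer window $\tau$. Theorem 14 applies whenever this chain satisfies Assumption 8.

### 4.3 Sampled-data control with a common clock

We now give up time invariance. Fix a sampling period $T$, and write $\operatorname{sinc}x=(\sin x)/x$.

Consider an input box $\mathcal U=[v^-,v^+]\times[-\Omega,\Omega]$ with $v^->0$ and $\Omega T<\pi$. Let $\mathcal R(\mathcal U)$ be the set of poses that a robot starting at the pose $(0,0)$ can reach at time $T$, using measurable inputs in $\mathcal U$. Define the sector

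$$\mathcal S(\mathcal U)=\Big\{(re^{i\varphi},\beta):\ v^-T\operatorname{sinc}\tfrac{\Omega T}{2}\le r\le v^+T,\ \ |\varphi|+|\beta-\varphi|\le\Omega T\Big\}.$$

**Lemma 16 (Sector bound).** $\mathcal R(\mathcal U)\subset\mathcal S(\mathcal U)$.

*Proof:* We have $re^{i\varphi}=\int_0^Tve^{i\theta}dt$, so $r\le v^+T$. Projecting on $e^{i\theta(T/2)}$ gives

$$r\ge v^-\int_0^T\cos\big(\Omega(t-T/2)\big)\,dt=v^-T\operatorname{sinc}\tfrac{\Omega T}2.$$

The headings fill an interval of length less than $\pi$, so we can take $\varphi=\theta(t_*)$ for some $t_*\in[0,T]$. Then $|\varphi|\le\Omega t_*$ and $|\beta-\varphi|\le\Omega(T-t_*)$. ■

Let $\mathcal D=[v_L^-,v_L^+]\times[-\Omega_L,\Omega_L]$ be the leader's input box. A *steering map* with values in $\mathcal U\supset\mathcal D$ assigns to each $s\in\mathcal R(\mathcal D)$ an input $\sigma(s,\cdot):[0,T)\to\mathcal U$ that drives $(0,0)$ to $s$. Every follower applies

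$$u_n(jT+t)=\sigma(s_n(jT),t),\qquad0\le t<T,\quad j=0,1,\dots\tag{9}$$

An explicit choice uses two circular arcs. For $s=(re^{i\varphi},\beta)$, set

$$\gamma_1=2\varphi-\frac\beta2,\qquad\gamma_2=\frac{3\beta}2-2\varphi,$$

and on the $k$-th half of $[0,T)$ apply

$$v=\frac{r}{T\cos(\beta/4)\operatorname{sinc}(\gamma_k/2)},\qquad\omega=\frac{2\gamma_k}T.\tag{10}$$

**Theorem 17 (Chains of arbitrary length).** Let $v_L^->0$ and $b=\Omega_LT<\pi/3$. Suppose that $u_0$ takes values in $\mathcal D$ and that $s_n(0)\in\mathcal R(\mathcal D)$ for all $n\ge1$.

1. For any steering map with values in a box $\mathcal U$ as above, the law (9) gives
$$u_n(t)\in\mathcal U,\qquad s_n(t)\in\mathcal S(\mathcal U),\qquad u_{n+1}(t+T)=u_n(t)$$
for all $n\ge1$ and $t\ge0$. There is a steering map, not necessarily continuous, with $\mathcal U=\mathcal D$.
2. Formula (10) defines a steering map with
$$\mathcal U=\Big[v_L^-\operatorname{sinc}\tfrac b2,\ \frac{v_L^+}{\cos(b/4)\operatorname{sinc}(3b/4)}\Big]\times[-3\Omega_L,3\Omega_L].$$
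For this map there is a constant $\Gamma$, depending only on $\mathcal D$ and $T$, such that any two such motions satisfy
$$\sup_{n\ge1}\big(\|u_n-\tilde u_n\|+\|s_n-\tilde s_n\|\big)\le\Gamma\Big(\|u_0-\tilde u_0\|+\sup_{n\ge1}|s_n(0)-\tilde s_n(0)|\Big).\tag{11}$$

*Proof:* Suppose that all samples at time $jT$ lie in $\mathcal R(\mathcal D)$. Then at time $(j+1)T$ each follower occupies the pose that its predecessor had at time $jT$. Hence

$$s_{n+1}((j+1)T)=s_n(jT),\qquad n\ge1.\tag{12}$$

Also, $s_1((j+1)T)$ is the pose reached from $(0,0)$ with the leader's input on $[jT,(j+1)T]$. By induction all samples lie in $\mathcal R(\mathcal D)$, and (9) is well defined. The assertions on the inputs follow from (9) and (12).

Let $t\in[jT,(j+1)T]$. The rest of robot $n$'s current input takes it to the pose of robot $n-1$ at time $jT$. From there, the input of robot $n-1$ on $[jT,t]$ leads to that robot's present pose. The two pieces last $T$ in total and take values in $\mathcal U$. Thus $s_n(t)\in\mathcal R(\mathcal U)\subset\mathcal S(\mathcal U)$.

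To obtain $\mathcal U=\mathcal D$, select for each $s\in\mathcal R(\mathcal D)$ one input in $\mathcal D$ that reaches it. This proves the first part.

For (10), the total turn is $\gamma_1+\gamma_2=\beta$. Both arcs have chord length $r/(2\cos(\beta/4))$. The chord directions are $\gamma_1/2=\varphi-\beta/4$ and $\gamma_1+\gamma_2/2=\varphi+\beta/4$. So the chords add up to $re^{i\varphi}$.

With $\psi=\beta-\varphi$ we have $\gamma_1=(3\varphi-\psi)/2$ and $\gamma_2=(3\psi-\varphi)/2$. Lemma 16 gives $|\varphi|+|\psi|\le b$, so $|\gamma_k|\le3b/2$ and $|\beta|\le b$. Together with the bounds on $r$, this gives the stated box.

It remains to prove (11). The pose reached at time $T$ is a Lipschitz function of the input in the supremum norm, with

$$|\beta-\tilde\beta|\le T\|\omega-\tilde\omega\|,\qquad|\zeta-\tilde\zeta|\le T\|v-\tilde v\|+\tfrac12v^+T^2\|\omega-\tilde\omega\|.$$

By (12), every sample is either an initial pose or the pose produced by one period of the leader's input. The samples therefore satisfy a bound of the form (11).

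The expressions in (10) are smooth on a neighborhood of the compact set $\mathcal S(\mathcal D)$, and the switching time is fixed. So the bound passes to the inputs. Finally, each $s_n(t)$ is the pose produced by the concatenation described above, which gives the bound between samples. ■

**Remark 18 (Smooth velocities).** The jumps in (10) are not essential. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,T)$, and consider the inputs $(1+a_1\chi,\ a_2\chi+a_3\dot\chi)$. At $a=0$, the Jacobian of $a\mapsto(\operatorname{Re}\zeta,\beta,\operatorname{Im}\zeta)$ is triangular with diagonal entries $\int\chi$. If $\mathcal D$ is close enough to $(1,0)$, the inverse function theorem gives a smooth steering map. The proof of Theorem 17 applies to it, and the followers' velocities are smooth in time. This law has the form (1) with $\tau=T$, except that $f$ and $h$ depend periodically on time.

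## 5 Examples

### 5.1 Laws that pass the linear tests

Write $\zeta=re^{i\varphi}$ and consider the time-headway law

$$v=r/T,\qquad\omega=(\beta+\varphi)/T.$$

At each cruise $r=vT$, $\varphi=\beta=0$, the linearization is stable and $G(\lambda)=(1+\lambda T)^{-1}I$. The linearized chain thus has gain one in every $L^p$ norm, at every speed. Nevertheless, by Corollary 15, the nonlinear chain has unbounded incremental gains on every neighborhood of straight motion.

Corner cutting on circles is not the cause. The law

$$v=\frac r{T\operatorname{sinc}(\beta/2)},\qquad\omega=\frac{6\varphi-2\beta}T$$

has a steady state on the leader's own circle for every small constant turning rate. Its linearization is stable and diagonal, with entries $(1+\lambda T)^{-1}$ and

$$g(\lambda)=\frac{6-2\lambda T}{6+4\lambda T+\lambda^2T^2},\qquad|g(i\xi)|^2=\frac{36+4\xi^2T^2}{36+4\xi^2T^2+\xi^4T^4}\le1.$$

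Corollary 15 applies to this law as well.

### 5.2 A sampled-data chain

The four-robot example of [1] has leader speed in $[0.98,1.02]$, $\Omega_L=\pi/50$ and nominal spacing $3$. Its last robot is allotted speeds in $[0.2,1.8]$ and a turning rate of $\pi/6$.

With the same leader and $T=3$, the law (10) keeps the speed of every follower in $[0.978,1.025]$ and its turning rate at most $3\pi/50$, for any number of robots. Each predecessor stays at a distance between $2.89$ and $3.08$, within $32.4^\circ$ of the follower's heading. This sector is shallower and wider than the box used in [1].

## 6 Conclusions and future work

Under Assumption 8, identical smooth time-invariant followers without direct feedthrough cannot keep a planar chain both safe and string stable. The cause is a conflict between the attenuation of periodic motion and the conservation of progress, which linearization about straight motion does not reveal. With a common clock, the first follower converts the leader's motion into a form that all later robots reproduce exactly.

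We have not decided whether a law of the form (1) satisfying Assumption 8 can be safe for every length at the price of instability. Laws that are not differentiable at cruises and aperiodic heterogeneous chains are outside Theorem 14. For the sampled-data law, clock offsets, persistent disturbances on the followers and collisions between non-consecutive robots remain to be studied.

## Appendix A: Changing frequency at constant progress

**Lemma 19.** Let $w\in(0,1)$, and let $a_w\in(0,j_0)$ satisfy $J_0(a_w)=w$. For coprime positive integers $p,q$, put

$$M(a,b)=\big\langle e^{-ia\cos qt-ib\cos pt}\big\rangle.$$

If $p+q$ is large enough, there is a $C^1$ arc in $[0,j_0)^2$ from $(a_w,0)$ to $(0,a_w)$ on which $|M|=w$.

*Proof:* A nontrivial character $e^{i(jx+ky)}$ of the torus has nonzero mean along $(x,y)=(qt,pt)$ only if $jq+kp=0$. This forces $|j|+|k|\ge p+q$. Hence these closed curves equidistribute as $p+q\to\infty$, uniformly over compact families of continuous test functions. It follows that $M$ converges in $C^1$, on compact sets, to

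$$M_\infty(a,b)=J_0(a)J_0(b).$$

Fix $R\in(a_w,j_0)$. On the square $[0,R]^2$ we have $M_\infty>0$, so $|M|\to M_\infty$ in $C^1$ there. On the sides $a=R$ and $b=R$ we have $M_\infty<w$. Since $J_0'<0$ on $(0,j_0)$, the radial derivative of $M_\infty$ is negative away from the origin.

For large $p+q$ it follows that $|M|<w$ on those two sides, and that $|M|$ has negative radial derivative wherever it equals $w$. Also $|M(0,0)|=1$. Each ray from the origin through the square therefore meets $\{|M|=w\}$ exactly once. By the implicit function theorem, the intersection is a $C^1$ function of the angle of the ray. On the axes $|M|$ equals $J_0$, which identifies the endpoints. ■
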